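\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\uu}{\mathsf u}
\newcommand{\vv}{\mathsf v}
\newcommand{\AW}{\AA str\"om--Wittenmark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The \AW{} Self-Tuning Regulator\\ Has No Gain Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The original self-tuning regulator fixes a guess of the input gain and estimates the other coefficients by least squares. It is known to be globally stable when the guess is exact. We show that arbitrarily small errors can destroy this property. For a first-order minimum-phase plant with two inputs, almost every sufficiently small error produces an open set of initial conditions from which the output grows superexponentially, for every disturbance below a given bound. Under Gaussian noise, the model-reference version of the regulator diverges with positive probability for every first-order two-input plant with such an error, from every initial condition. For scalar plants, we disprove the sufficiency of the traditional rule that the ratio of true to guessed gain should lie in $(0,2)$. On an open set of ratios in this range, every second-order autoregressive plant reaches size $e^{ct^2}$ with positive probability. For every ratio above one, some minimum-phase plant has an unbounded noise-free trajectory. Conversely, capping the leverage of each observation restores stability and logarithmic regret for autoregressive plants, for all small gain errors and all scalar ratios above $1/2$.
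\end{abstract}

\section{Introduction}

The self-tuning regulator of \citet{aw73} chooses a fixed guess $B_0$ for the input gain $B$. It estimates the remaining coefficients by recursive least squares (RLS) and applies the input that cancels the predicted output. \citet{gc91} proved that this scheme is almost surely stable and optimal for minimum-phase plants, from every initial condition, when $B_0=B$. A real guess is never exact. We ask how large an error the regulator tolerates.

The question underlies recent finite-time work. The algorithm PIECE-CD of \citet{ms26} obtains logarithmic regret for plants that change abruptly, and between alarms it runs this same recursion with a frozen gain estimate. It protects the recursion by exploration, gating and clipping, and restarts it after each detected change. If the recursion tolerated a wrong gain on its own, such protection would not be needed for stability.

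A traditional rule for scalar plants asks only that the guess have the right sign and exceed half the true gain in magnitude, so that $0<B/B_0<2$. The rule is correct when one coefficient is estimated. We show that it fails with two, and that with two inputs no positive tolerance exists. The plants in our examples are time-invariant and correctly modelled, and the noise is white.

The cause is that a wrong gain feeds back a fraction of the least-squares \emph{forecast} of the output. For a rapidly growing signal, least squares interpolates the last few observations, and its forecast can be far larger than the signal. We construct attracting patterns in which even a tiny fraction of this forecast accelerates the growth.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.5em,itemsep=0.25em]
\item \textbf{Zero gain margin.} Theorem~\ref{thm:mimo} proves superexponential divergence for an open, full-measure set of small errors in a $2\times2$ gain. The hypothesis $B_0=B$ in the Guo--Chen theorem therefore cannot be weakened to $\norm{B_0-B}<\eps$, even with $\eps$ depending on the plant.
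\item \textbf{Failure of the scalar rule.} Theorem~\ref{thm:siso} proves divergence with positive probability for second-order plants and an open set of overestimates of the gain. Theorem~\ref{thm:under} gives a noise-free counterexample for every underestimate.
\item \textbf{A supporting positive result.} Theorem~\ref{thm:cap} shows that a cap on leverage, active only finitely often, gives a large gain margin and $O(\log T)$ regret. It uses no probing, clipping or open-loop stability.
\end{enumerate}

\subsection{Related Work}

\citet{ablw77} survey the early theory and practice of the regulator. The condition $0<B/B_0<2$ appears in the global convergence theorem of \citet{grc80} for a fixed-gain projection algorithm. For RLS, \citet{lw87}, \citet{smkk24} and \citet{ms26} use exploration to make the gain estimate accurate. Without exploration, \citet{gc91} and \citet{guo95} treat a gain that is either known exactly or estimated with a safeguard. \citet{liu26} recently removed that safeguard for scalar plants under a coprimeness condition. These theorems do not cover a fixed incorrect gain. We know of no earlier proof or counterexample for unmodified RLS with several coefficients and a gain error inside the traditional range.

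Known instability mechanisms in adaptive control include unmodelled dynamics \citep{rvas85} and specially chosen bounded disturbances \citep{xl19}. Neither is present here. Normalizing or weighting the data is a standard remedy \citep{plk89,bercu95}, and our positive result adapts the stability argument of \citet{gc91} to one such weighting.

\section{MODEL AND SCOPE}

Inputs, outputs and disturbances take values in $\R^m$. Let $z$ be the backward shift and $P(z)=1+\pi_1z+\dots+\pi_pz^p$ a scalar polynomial. We treat two standard problems that lead to the same closed loop.

In the \emph{output form}, the plant is
\begin{equation}\label{eq:out}
y_{t+1}=A_1y_t+\dots+A_py_{t-p+1}+Bu_t+w_{t+1}.
\end{equation}
The regulated signal is $\tilde y_t=P(z)y_t$ and the regressor is $\phi_t=(y_t;\dots;y_{t-p+1})$. The choice $P=1$ is minimum-variance regulation. Other choices prescribe the closed-loop poles and give model-reference control.

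In the \emph{input form}, the plant is
\begin{equation}\label{eq:in}
y_{t+1}=BP(z)u_t+w_{t+1}.
\end{equation}
The regulated signal is $\tilde y_t=y_t$ and the regressor is $\phi_t=(u_{t-1};\dots;u_{t-p})$. This is minimum-variance regulation of a plant with unknown zeros.

\begin{assumption}\label{ass}
The matrices $B$ and $B_0$ are invertible, and $P$ has no zero in the closed unit disk. In probabilistic statements, the $w_t$ are i.i.d.\ with mean zero, positive definite covariance, and $\E\norm{w_t}^\nu<\infty$ for some $\nu>2$.
\end{assumption}

In both forms $\tilde y_{t+1}=\Theta\phi_t+Bu_t+w_{t+1}$ for an unknown matrix $\Theta$. Starting from any $\widehat\Theta_0$ and $V_0\succ0$, the \AW{} regulator is
\begin{equation}\label{eq:str}
\begin{aligned}
u_t&=-B_0^{-1}\widehat\Theta_t\phi_t,\qquad V_{t+1}=V_t+\phi_t\phi_t\T,\\
\widehat\Theta_{t+1}&=\widehat\Theta_t+(\tilde y_{t+1}-B_0u_t-\widehat\Theta_t\phi_t)\phi_t\T V_{t+1}^{-1}.
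\end{aligned}
\end{equation}
Its regret is $\Reg_T=\sum_{t=1}^{T}\norm{\tilde y_t-w_t}^2$. Define the gain ratio and the relative gain error by
\[
\Gamma=BB_0^{-1},\qquad K=I-\Gamma .
\]
When $m=1$ we write $\gamma$ and $\kappa=1-\gamma$.

Put $x_t=y_t$ in the output form and $x_t=Bu_{t-1}$ in the input form. Then $\psi_t=(x_t;\dots;x_{t-p+1})$ is an invertible linear image of $\phi_t$. Express $\Theta,\widehat\Theta_t,V_t$ in these coordinates, and set $e_t=P(z)x_t$ and $G_t=\Theta-\Gamma\widehat\Theta_t$. The closed loop becomes
\begin{equation}\label{eq:loop}
\begin{aligned}
e_{t+1}&=G_t\psi_t+\omega_{t+1},\qquad V_{t+1}=V_t+\psi_t\psi_t\T,\\
G_{t+1}&=G_t-\Gamma(e_{t+1}+\omega'_{t+1})\psi_t\T V_{t+1}^{-1}.
\end{aligned}
\end{equation}
Here $(\omega,\omega')=(w,0)$ in the output form and $(\omega,\omega')=(0,w)$ in the input form. Initial conditions of the plant and regulator correspond bijectively to \emph{states} $(G,V,\psi)$ with $V\succ0$.

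Let $g(t)$ be $t\log t$ or $t^2$. A solution \emph{escapes at rate $g$} if $\liminf_t g(t)^{-1}\log\norm{\psi_t}>0$. We say that the regulator \emph{diverges at rate $g$} if both of the following hold.
\begin{enumerate}[label=(D\arabic*),leftmargin=3em]
\item In either form, for every $W>0$ there is a nonempty open set of initial conditions from which the solution escapes at rate $g$ for \emph{every} disturbance sequence with $\norm{w_t}\le W2^t$.
\item In the output form, if the noise law has full support, the solution escapes at rate $g$ with positive probability for \emph{all} $A_1,\dots,A_p$ and \emph{all} initial conditions.
\end{enumerate}
From suitable initial conditions, (D1) gives escape with probability one for bounded noise, and with probability arbitrarily close to one in general. Since $P$ is stable,
\[
\norm{\psi_T}^2=O\Bigl(1+\Reg_T+\sum_{t\le T}\norm{w_t}^2\Bigr).
\]
Escape therefore forces $\Reg_T\ge e^{cg(T)}$ for some $c>0$ and all large $T$.

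\section{THE REGULATOR ON FAST-GROWING SIGNALS}

The main counterexamples have a two-dimensional regressor. We use two cases:
\begin{itemize}[leftmargin=3em]
\item[(M)] $m=2$, $p=1$ and $P(z)=1-\beta z$ with $|\beta|<1$;
\item[(S)] $m=1$, $p=2$ and $P=1$, where we put $\beta=0$.
\end{itemize}
If $\psi_{t-1},\psi_{t-2}$ are independent, there are unique real $c_1,c_2$ with $\psi_t=c_1\psi_{t-1}+c_2\psi_{t-2}$. The \emph{two-point recursion} is
\begin{equation}\label{eq:two}
x_{t+1}=K(c_1x_t+c_2x_{t-1})+\beta\Gamma x_t .
\end{equation}
It approximates \eqref{eq:loop} when the signal has size $\Lambda$ and grows by a large factor $\rho$ per step.

\begin{lemma}[Two-point approximation]\label{lem:two}
Let $\rho\ge1$, and let $\Lambda$ be an invertible $m\times m$ matrix commuting with $\Gamma$. Put $D=\Lambda$ in case (M) and $D=\diag(\Lambda,\Lambda/\rho)$ in case (S), and set $\bar\psi_j=\rho^jD^{-1}\psi_{t-j}$. Suppose a solution of \eqref{eq:loop} satisfies
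\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\norm{\bar\psi_j}\le C$ for $0\le j\le3$, and $\norm{[\bar\psi_j\ \bar\psi_{j+1}]^{-1}}\le C$ for $j=1,2$;
\item $\norm{D^{-1}V_{t-3}(D^{-1})\T}\le C\rho^{-8}$;
\item $\norm{\Lambda^{-1}\omega_s}+\norm{\Lambda^{-1}\omega'_s}\le C\rho^{-3}$ for $t-1\le s\le t+1$.
\end{enumerate}
Then \eqref{eq:two} holds up to an error $\Lambda\cdot O(\rho^{-1})$, with a constant depending only on $C$ and $\Gamma$.
\end{lemma}

The next lemma reduces divergence to finding one short output sequence after which escape is forced.

\begin{lemma}[Launching]\label{lem:launch}
In case (M) or (S), let $x^*_1,\dots,x^*_9$ be a sequence whose regressors $\psi_7^*,\psi_8^*$ are independent. Suppose that every solution of \eqref{eq:loop} with $(x_1,\dots,x_9)$ sufficiently close to $x^*$ and
\begin{equation}\label{eq:launch}
V_0\preceq2I,\qquad\norm{\psi_0}\le1,\qquad\norm{\omega_t}+\norm{\omega'_t}\le2^{t-9}\quad(t\ge8)
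\end{equation}
escapes at rate $g$. Then the regulator diverges at rate $g$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:reduction}.

\section{DIVERGENCE UNDER ARBITRARILY SMALL GAIN ERRORS}

\begin{theorem}[Zero gain margin]\label{thm:mimo}
There is an absolute constant $\eps_0>0$ with the following property. Let $m=2$, $p=1$ and $P(z)=1-\beta z$ with $0<|\beta|<1$. Suppose $K=I-BB_0^{-1}$ has spectral radius below $\eps_0$, is invertible, and is not a multiple of the identity. Then the regulator \eqref{eq:str} diverges at rate $t\log t$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:mimo}.
\end{proof}

The excluded guesses near $B$ form a closed set of measure zero. In the input form, the plant is
\[
y_{t+1}=B(u_t-\beta u_{t-1})+w_{t+1},
\]
which is minimum phase and is covered by \citet{gc91} when $B_0=B$. In the output form, one may take $A_1=0$, $B_0=I$ and $B=\diag(1+\eps,1-\eps)$ with any $0<\eps<\eps_0$.

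\paragraph{Why a small error suffices.}
For $\beta=0$, the two-point recursion has an attracting pattern of period two. Up to a common factor $R$, one step multiplies the signal by about $I-K$ and the next by about $K$. The first step leaves two nearly parallel regressors. Interpolating them amplifies the forecast by exactly enough to offset the small factor $K$, so every value of $R$ is preserved. The term $\beta\Gamma x_t$ breaks this balance and adds about $\beta/\det K$ to $R$ in each period. The error in Lemma~\ref{lem:two} changes $R$ by only $O(1/|R|)$. A large $R$ of the appropriate sign therefore increases forever.

\section{SCALAR PLANTS}

At order one, RLS is a gradient algorithm and the traditional rule is correct. We recall the standard argument for comparison.

\begin{proposition}
In the output form with $m=p=1$, $P=1$ and $0<\gamma<2$, almost surely $G_t\to0$ and $\Reg_T=o(T)$.
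\end{proposition}

\begin{proof}
Let $\ell_t=x_t^2/V_{t+1}\le1$. Given the past, the mean of $G_{t+1}^2$ is at most
\[
G_t^2-\gamma(2-\gamma)\ell_tG_t^2+\gamma^2\E[w_1^2]\,x_t^2/V_{t+1}^2,
\]
and $\sum_tx_t^2/V_{t+1}^2\le1/V_0$. By supermartingale convergence, $G_t^2$ converges and $\sum_t\ell_tG_t^2<\infty$. A bounded $V_t$ would force $x_t\to0$ and then $w_t\to0$, a null event. Hence $\sum_t\ell_t=\infty$ and $G_t\to0$. It follows that $\sum_{t<T}x_t^2=O(T)$ and $\Reg_T=o(T)$.
\end{proof}

At order two the rule fails. It fails for large guesses $|B_0|$, which make the initial control cautious.

\begin{theorem}[Second-order plants]\label{thm:siso}
Let $m=1$, $p=2$ and $P=1$. There is an open set $\mathcal G\subset(0,1)$, with $0$ in its closure, such that the regulator \eqref{eq:str} diverges at rate $t^2$ whenever $B/B_0\in\mathcal G$.
\end{theorem}

\begin{proof}
See Appendices~\ref{app:scatter} and~\ref{app:siso}.
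\end{proof}

\paragraph{Proof sketch of Theorem~\ref{thm:siso}.}
For small $\gamma$, a solution of \eqref{eq:two} is locally a sum of two exponentials, and the faster one takes over. When the slower one has fallen to relative size $\gamma$, the gain error replaces it by a new exponential that grows faster than both. This can repeat indefinitely. We construct a connected family of such periodic patterns, along which $\det(I-A)$ changes sign, where $A$ is the linearized return map. Since the return map contracts area, some pattern in the family attracts.

On the other side of the exact gain, no scalar margin holds uniformly over model orders, at least for deterministic global convergence.

\begin{theorem}[Every underestimate]\label{thm:under}
Let $m=1$, $\gamma>1$ and $0<\eps<1$. There are an order $p$, a polynomial $P$ with $\sum_{k\ge1}|\pi_k|<\eps$, and an initial condition for which the noise-free closed loop grows exponentially, in either form.
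\end{theorem}

\begin{proof}
See Appendix~\ref{app:under}.
\end{proof}

\section{A CAP ON LEVERAGE RESTORES THE MARGIN}

In Theorems~\ref{thm:mimo} and~\ref{thm:siso}, each new observation outweighs all previous ones. To prevent this, fix $\bar\ell>0$ and give observation $t$ the weight
\[
\alpha_t=\min\{1,\ \bar\ell/(\phi_t\T V_t^{-1}\phi_t)\}.
\]
Thus the increments of both $V_t$ and $\widehat\Theta_t$ in \eqref{eq:str} are multiplied by $\alpha_t$.

\begin{theorem}[Capped leverage]\label{thm:cap}
Consider the output form with any $m,p,P$ and $A_1,\dots,A_p$. Suppose
\[
\lambda_{\min}(\Gamma+\Gamma\T-I)>2\bar\ell\norm\Gamma^2 .
\]
Then, from every initial condition, almost surely $\alpha_t=1$ for all large $t$, and
\[
\sum_{t<T}(\norm{y_t}^2+\norm{u_t}^2)=O(T),\qquad\Reg_T=O(\log T).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

The choice $\bar\ell=1/4$ covers a neighbourhood of $\Gamma=I$. For scalar plants, a small enough cap covers any compact set of ratios in $(1/2,\infty)$. The tuning of PIECE-CD bounds both the gain error and the leverage \citep{ms26}. Theorem~\ref{thm:mimo} shows that, for the bare recursion with several inputs, a bound on the gain error alone cannot suffice.

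\section{LIMITATIONS}

The probability in (D2) is not estimated and may be extremely small for a well-initialized regulator. The constant $\eps_0$ and the set $\mathcal G$ are not computed. Theorem~\ref{thm:mimo} needs two inputs and $\beta\ne0$, that is, a plant zero or reference pole away from the origin. Theorem~\ref{thm:under} concerns particular noise-free trajectories. We do not determine whether scalar plants can diverge with positive probability at ratios arbitrarily close to one.

\section{CONCLUSION}

Global stability of the original self-tuning regulator is not robust to its fixed gain guess. With two inputs, generic arbitrarily small errors allow superexponential growth. With one input, the range $0<B/B_0<2$ is insufficient from order two onward. For autoregressive plants, limiting the leverage of single observations recovers a wide margin and logarithmic regret.

\section*{AI Use Statement}
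This paper was produced by an AI system. The proofs have not been machine-checked, and none relies on simulation.

\appendix
\section*{ROADMAP OF THE APPENDICES}
Appendix~\ref{app:reduction} proves the two reduction lemmas, and Appendix~\ref{app:mimo} proves Theorem~\ref{thm:mimo}. Appendix~\ref{app:scatter} studies the scalar recursion as $\gamma\to0$, and Appendix~\ref{app:siso} uses it to prove Theorem~\ref{thm:siso}. Appendices~\ref{app:under} and~\ref{app:cap} prove Theorems~\ref{thm:under} and~\ref{thm:cap}. Auxiliary notation is local to each proof, except that Appendix~\ref{app:siso} continues Appendix~\ref{app:scatter}.

\section{THE REDUCTION LEMMAS}\label{app:reduction}

\subsection{Proof of Lemma~\ref{lem:two}}

For $j=1,2$, let $s=t-j$ and $\Psi=[\psi_s\ \psi_{s-1}]$. Since $V_{s+1}=\Psi\Psi\T+V_{s-1}$,
\[
\Psi\T V_{s+1}^{-1}\Psi=(I+E)^{-1},\qquad E=\Psi^{-1}V_{s-1}(\Psi^{-1})\T\succeq0 .
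\]
Conditions (i) and (ii) give
\[
D^{-1}V_{s-1}(D^{-1})\T=O(\rho^{-2j-4}),\qquad\Psi^{-1}D=\diag(\rho^j,\rho^{j+1})\,O(1).
\]
Hence $E_{11}=O(\rho^{-4})$, $E_{12}=O(\rho^{-3})$ and $E_{22}=O(\rho^{-2})$. As $\det(I+E)\ge1$,
\[
\psi_s\T V_{s+1}^{-1}\psi_s=1+O(\rho^{-4}),\qquad\psi_s\T V_{s+1}^{-1}\psi_{s-1}=O(\rho^{-3}).
\]
Insert these estimates in the last two updates of $G$. Using $G_s\psi_s=e_{s+1}-\omega_{s+1}$, $\Lambda^{-1}e_{s+1}=O(1)$ and (iii), we obtain
\[
G_t\psi_{t-1}=Ke_t+\Lambda\, O(\rho^{-3}),\qquad G_t\psi_{t-2}=Ke_{t-1}+\Lambda\, O(\rho^{-3}).
\]
Condition (i) also gives $c_1=O(\rho)$ and $c_2=O(\rho^2)$. Therefore
\[
e_{t+1}=K(c_1e_t+c_2e_{t-1})+\Lambda\, O(\rho^{-1}).
\]
Finally, $e_{t+1}=x_{t+1}-\beta x_t$ and $c_1e_t+c_2e_{t-1}=c_1x_t+c_2x_{t-1}-\beta x_t$. This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:launch}}

System \eqref{eq:loop} is invariant under the rescaling $(G,V,\psi)\mapsto(G,\lambda^2V,\lambda\psi)$, with disturbances multiplied by $\lambda>0$. When $\omega'=0$, we may prescribe $x_t$, or equivalently $e_t$, and read off the required $\omega_t$. For a prescribed sequence, neither $V_t$ nor $G_t-G_0$ depends on $G_0$.

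\paragraph{An open set of escaping states.}
Start from $(G_0,I,0)$ and prescribe $x^*$. Since $\psi^*_7,\psi^*_8$ are independent, there is a value $G_0=G^*$ for which $\omega_8=\omega_9=0$. Let $X^*$ be the resulting state at time $9$.

Every state near $X^*$ is the time-$9$ state of a nearby solution. Indeed, alter the last $p$ terms of $x^*$ to match its regressor, then solve for $V_0$, and then for $G_0$. By hypothesis, $X^*$ thus has an open neighbourhood $U$ such that every solution started in $U$ with $\norm{\omega_t}+\norm{\omega'_t}\le2^t$ escapes. Rescaling $U$ by $W$ proves (D1).

\paragraph{Reaching this set.}
Fix an initial state in the output form. Let $\mathcal X$ be the closure, within the state space, of all rescalings of states reachable from it. By continuity, $\mathcal X$ is invariant under rescaling and under one step with any prescribed $e$.

Prescribing $e=0$ forever leaves $G$ fixed and sends $\psi$ to zero geometrically. Call the passage to this limit \emph{resting}. It shows that $\mathcal X$ contains a state $(G,V,0)$.

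From such a state, prescribe a single value $e=a$ and then rest. The matrix $G$ is unchanged. The matrix $V$ gains $aa\T/(1-\beta^2)$ in case (M) and $a^2I$ in case (S). Use a large $a$ in each coordinate direction, rescale, and pass to the limit. This gives $(G,I,0)\in\mathcal X$.

From $(G,I,0)$, one unit impulse in $e$, followed if necessary by one zero, makes $\psi$ equal to either coordinate vector $\mathbf n\in\R^2$ without changing $G$. Prescribing $e=b$ at the next step adds $-\frac12\Gamma b\,\mathbf n\T$ to $G$. Then rest and restore $V=I$ as above. Since $b$ and $\mathbf n$ are arbitrary, $\mathcal X$ contains $(G,I,0)$ for every $G$. In particular, $X^*\in\mathcal X$.

Some finite disturbance sequence therefore leads into the rescaling of $U$ by some $\lambda>0$. All nearby sequences do so too, and they have positive probability by full support. Independently, the subsequent disturbances are bounded by $\lambda2^k$, $k\ge1$, with probability
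\[
\prod_{k\ge1}\mathbb P(\norm{w_1}\le\lambda2^k)>0.
\]
This proves (D2). \qed

\section{THE TWO-INPUT CYCLE}\label{app:mimo}

Put $k_1=\tr K$ and $k_2=\det K\ne0$. The span $\mathcal A$ of $1=I$ and $K$ is a commutative algebra, with $K^2=k_1K-k_2$. As $K$ is not scalar, there is a vector $\xi$ with $\xi,K\xi$ independent. We identify $a\in\mathcal A$ with $a\xi\in\R^2$. In terms of the ratios $r_t=x_tx_{t-1}^{-1}\in\mathcal A$, recursion \eqref{eq:two} reads
\begin{equation}\label{eq:ratio}
r_tr_{t-1}=c_1r_{t-1}+c_2,\qquad r_{t+1}=K(c_1+c_2r_t^{-1})+\beta(1-K).
\end{equation}
Write a pair $(\uu,\vv)=(r_{2j},r_{2j+1})$ as
\[
\uu=R(1+\alpha K),\qquad\vv=RK(f+hK),
\]
with \emph{speed} $R\in\R$ and \emph{shape} $\sigma=(\alpha,f,h)\in\R^3$. By homogeneity, two steps of \eqref{eq:ratio} take the form
\[
\sigma'=F(\sigma,\epsilon),\qquad R'=R\,L(\sigma,\epsilon),\qquad\epsilon=\beta/R .
\]

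\subsection{The Limit of Small Errors}

Take $\epsilon=0$ and $R=1$. The two steps are
\begin{equation}\label{eq:steps}
\begin{aligned}
\uu\vv&=c_1\uu+c_2,&\uu'&=c_1K+c_2(f+hK)^{-1},\\
\uu'\vv&=c_1'\vv+c_2',&R'(f'+h'K)&=c_1'+c_2'(\uu')^{-1}.
\end{aligned}
\end{equation}
Expanding in the basis $1,K$ shows that $F$ and $L$ are rational in $(\sigma,k_1,k_2)$. They are regular near $\sigma_0=(-1,1,0)$, $k_1=k_2=0$, as the following evaluation shows.

At $k_1=k_2=0$ we compute with $K^2=0$. Then $\uu\vv=fK$, so $c_1=-c_2=f/\alpha$ and
\[
\uu'=-\alpha^{-1}\{1-(f+h/f)K\}.
\]
Next $\vv=fK$ and $\uu'\vv=R'fK$, so $c_1'=R'$ and $c_2'=0$. The limiting map is therefore
\begin{equation}\label{eq:limit}
F(\sigma,0)=(-f-h/f,\ 1,\ 0),\qquad L(\sigma,0)=-1/\alpha .
\end{equation}
It fixes $\sigma_0$, and its derivative there is nilpotent.

\subsection{An Exact Cycle}

For $\vv\in\mathcal A$, let $\bar\vv=\tr\vv-\vv$, so that $\vv\bar\vv=\det\vv$. Put $\uu=1+\bar\vv$. Then
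\[
\uu\vv=-\uu+\det\uu=\vv+\det\vv,\qquad\det\uu-\vv=\uu+\det\vv .
\]
Suppose that
\begin{equation}\label{eq:cycle}
K(\uu+\det\vv)=\uu\vv .
\end{equation}
With $\beta=0$, the first step of \eqref{eq:ratio} has $(c_1,c_2)=(-1,\det\uu)$ and returns $K(\det\uu-\vv)\vv^{-1}=\uu$. The second has $(c_1',c_2')=(1,\det\vv)$ and returns $K(\uu+\det\vv)\uu^{-1}=\vv$. Thus both shape and speed are reproduced exactly.

For $\vv=K\varphi$, equation \eqref{eq:cycle} becomes
\[
\varphi=1+k_2(\det\varphi)\,\uu^{-1}.
\]
Apply the implicit function theorem to the two coordinates of $\varphi$. For small $(k_1,k_2)$ there is a solution, and its coordinates tend to $(1,0)$. Those of $\uu$ then tend to $(1,-1)$. Hence there is a shape $\sigma_*$ with
\begin{equation}\label{eq:fixed}
F(\sigma_*,0)=\sigma_*,\qquad L(\sigma_*,0)=1,\qquad\sigma_*\to\sigma_0\ \text{ as }(k_1,k_2)\to0 .
\end{equation}
By \eqref{eq:limit}, $J=\partial_\sigma F(\sigma_*,0)$ has spectral radius below one when $\eps_0$ is small. The ratios on this cycle are invertible and not scalar.

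\subsection{Drift of the Speed}

With derivatives evaluated at $(\sigma_*,0)$, define
\[
\sigma_1=(I-J)^{-1}\partial_\epsilon F,\qquad d_*=\partial_\epsilon L+\partial_\sigma L\cdot\sigma_1 .
\]
The parameter $\epsilon$ enters \eqref{eq:steps} twice. It adds $\epsilon(1-K)$ to $\uu'$, which has a bounded effect on the derivatives as $(k_1,k_2)\to0$. It also adds $\epsilon(K^{-1}-1)$ to $R'(f'+h'K)$, where $K^{-1}=(k_1-K)/k_2$. Consequently,
\[
k_2\,\partial_\epsilon F\to(0,0,-1),\qquad k_2\,\partial_\epsilon L\to0 .
\]
Equation \eqref{eq:limit} now gives $k_2\sigma_1\to(1,0,-1)$ and $k_2d_*\to1$. Decrease $\eps_0$ so that $d_*\ne0$. From now on, $K$ and $\beta\neq0$ are fixed.

\subsection{Proof of Theorem~\ref{thm:mimo}}

Consider a solution of \eqref{eq:loop} satisfying \eqref{eq:launch} and $\norm{x_1^{-1}}\le2$. Suppose that up to an odd time $t\ge9$ its shapes are near $\sigma_*$, its speeds are large, and consecutive speeds differ by a factor at most two. Then $\norm{r_s^{-1}}\le1/2$ for $2\le s\le t$.

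We apply Lemma~\ref{lem:two} with $\Lambda=x_t\in\mathcal A$ and $\rho=|R|$, where $R$ is the current speed. Condition (i) holds because the ratios on the cycle are invertible and not scalar. For (ii), we have $\norm{x_t^{-1}x_{t-4}}=O(\rho^{-4})$, and the older terms of $V_{t-3}$ are dominated by a geometric series. For (iii), we have $\norm{x_t^{-1}}=O(\rho^{-3}2^{-t})$. The constants do not depend on $t$ or on the speeds.

Thus \eqref{eq:ratio} holds at time $t$ with error $O(1/|R|)$. The same argument then applies at time $t+1$, and
\begin{equation}\label{eq:pert}
\sigma'=F(\sigma,\beta/R)+O(R^{-2}),\qquad R'=R\,L(\sigma,\beta/R)+O(|R|^{-1}).
\end{equation}

Choose a norm on shapes with $\norm J\le\theta<1$, and put $\tilde\sigma=\sigma-\sigma_*-(\beta/R)\sigma_1$. Suppose $\norm{\tilde\sigma}\le H/R^2$ and $|R|\ge H\geq1$. Taylor expansion of \eqref{eq:pert} using \eqref{eq:fixed} gives
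\[
|R'-R-\beta d_*|\le\frac{C_1H}{|R|},\qquad\norm{\tilde\sigma'}\le\frac{\theta H+C_1}{R^2},
\]
where $C_1\ge1$ does not depend on $H$. Fix $H=2C_1/(1-\theta)$. If $|R|$ is large and $R$ has the sign of $\beta d_*$, then $R'$ has the same sign and
\[
\norm{\tilde\sigma'}\le H/R'^2,\qquad|R|+\tfrac12|\beta d_*|\le|R'|\le2|R| .
\]
So all the hypotheses persist by induction.

Let $x_1^*=1\in\mathcal A$, and let the next four pairs of ratios have such a speed $R$ and the shape $\sigma_*+(\beta/R)\sigma_1$. The hypotheses hold at $t=9$ for all sequences near $x^*$. Their speeds then grow at least linearly, so $\norm{r_t^{-1}}=O(1/t)$ and $\norm{\psi_t}\ge c^t\,t!$ for some $c>0$. Lemma~\ref{lem:launch} completes the proof. \qed

\section{THE SCALAR RECURSION AS $\gamma\to0$}\label{app:scatter}

In case (S), recursion \eqref{eq:two} is
\begin{equation}\label{eq:scalar}
x_{j+4}=\kappa\,\frac{x_{j+2}^3-2x_{j+1}x_{j+2}x_{j+3}+x_jx_{j+3}^2}{x_jx_{j+2}-x_{j+1}^2}.
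\end{equation}
It commutes with the scalings $x_j\mapsto\Lambda\rho^jx_j$, where $\Lambda\rho\ne0$. In the invariant variables $s_j=x_{j+1}x_{j-1}/x_j^2=1+\gamma q_j$, it becomes
\begin{equation}\label{eq:sq}
s_{j+1}=\kappa\Bigl[1+\frac{(1-1/s_j)^2}{s_{j-1}-1}\Bigr],\qquad
q_{j+1}=\frac{\kappa q_j^2}{q_{j-1}(1+\gamma q_j)^2}-1 .
\end{equation}
This appendix studies the limit $q_{j+1}=q_j^2/q_{j-1}-1$, with
\[
q_0=-1/\xi,\qquad q_1=\eta,\qquad0<\xi<1,\quad0<\eta\le\tfrac12 .
\]

Put $M_j=-q_j/q_{j-1}$ and $a_j=(-1)^{j+1}/q_j$. Then
\begin{equation}\label{eq:Ma}
M_{j+1}=M_j+(-1)^{j+1}a_j,\qquad a_j=a_{j-1}/M_j .
\end{equation}
Going forward, $M_2=\xi\eta+1/\eta>2$ and $a_2=1/(1+\xi\eta^2)<1$, so $M_3>1$. Going backward,
\[
a_{-1}=\xi^2(1+\eta),\qquad M_{-1}=\xi(1-\xi)(1+\eta),\qquad M_{-2}=M_{-1}(1+a_{-1})\le\tfrac{15}{16}.
\]
By induction, the increments in both directions alternate in sign and decrease geometrically. The limits $M=\lim_{j\to\infty}M_j$ and $\mu=\lim_{j\to-\infty}M_j$ therefore exist, and
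\begin{equation}\label{eq:nest}
\begin{gathered}
1<M_3<M_5<\dots<M<\dots<M_4<M_2,\\
0<M_{-1}<M_{-3}<\dots<\mu<\dots<M_{-4}<M_{-2}<1 .
\end{gathered}
\end{equation}
Once $|a_j|$ is small compared with $\bigl||M_j|-1\bigr|$, geometric convergence also holds for nearby complex data. Hence convergence is uniform on a complex neighbourhood of any compact parameter set, and $M,\mu$ are holomorphic there.

\begin{lemma}\label{lem:scatter}
There is a rectangle $\mathcal K=[\xi_1,\xi_2]\times[\eta_1,\frac12]$ of admissible parameters such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $M\mu<1$ on its top edge and $M\mu>1$ on its bottom edge;
\item the Jacobian determinant $\partial(\mu,1/M)/\partial(\xi,\eta)$ is positive at all points of the left edge where $M\mu=1$, and negative at all such points of the right edge.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Bounds on $\mu$ at $\eta=1/2$.}
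For $k\ge2$, let $\theta_k=1-M_{-k}+M_{-k}M_{-k-1}-\cdots\in(0,1)$. Then $\mu=M_{-1}(1+a_{-1}\theta_2)$ and $\theta_k=1-M_{-k}\theta_{k+1}$. Iterating the last identity and using \eqref{eq:nest} gives
\[
\theta_2-\frac1{1+\mu}=-\sum_{i\ge0}(-\mu)^i(M_{-2-i}-\mu)\theta_{3+i}\le0 .
\]
Therefore
\begin{equation}\label{eq:mu}
\mu\le\tfrac32\xi(1-\xi)\Bigl(1+\frac{3\xi^2}{2(1+\mu)}\Bigr).
\end{equation}
The function $\xi(1-\xi)(1+\xi^2)$ is concave. At $\xi=0.6$ it has value $0.3264$ and slope $0.016$, so it is below $1/3$ on $[0,1]$. Thus $\mu\ge1/2$ contradicts \eqref{eq:mu}. If $\xi\ge3/4$ and $\mu\ge5/11$, the right side of \eqref{eq:mu} is at most $\frac9{32}(1+\frac{297}{512})<\frac5{11}$, again a contradiction. Hence $\mu<1/2$ always, and $\mu<5/11$ for $\xi\ge3/4$.

\emph{Bounds on $M$ at $\eta=1/2$.}
Write $v=M_2=2+\xi/2$. Then $M_3=v-2/v$ and $a_3=2/(v^2-2)\le1$. The function $h_c(v)=M_3+ca_3$ satisfies $h_c''\ge12c/v^4-4/v^3$, so it is convex on $[2,3c]$. In particular,
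\[
M<M_4=h_1(v)\le\max\{h_1(2),h_1(5/2)\}<11/5 .
\]
This proves $M\mu<1$ for $\xi\ge3/4$.

Let $\xi\le3/4$, so that $v\le19/8<27/11$, and suppose $M\ge2$. Then $M_j\ge2$ for even $j\geq2$, and $M_j\ge M_5=M_4-a_3/M_4\ge3/2$ for odd $j\ge5$. So $a_{j+2}\le a_j/3$ for odd $j\ge3$, and
\[
M=M_3+\sum_{j=3,5,\dots}a_j\Bigl(1-\frac1{M_{j+1}}\Bigr)\le M_3+\frac6{11}\cdot\frac32\,a_3=h_{9/11}(v).
\]
But $h_{9/11}(2)=20/11$ and $h_{9/11}(19/8)<1.99$, which contradicts $M\ge2$ by convexity. Thus $M\mu<1$ for all $\xi$ when $\eta=1/2$.

\emph{The other edges.}
As $\xi$ tends to $0$ or $1$, we have $\mu<M_{-2}\to0$. Since $M<1/\eta+1/2$, the equation $M\mu=1$ then forces $\eta\to0$.

The backward recursion \eqref{eq:Ma} is polynomial. The forward recursion is regular near $\eta=0$ in the variables $(1/M_j,a_j)$, $j\ge2$. Both converge geometrically near $(0,0)$ and $(1,0)$, so $\mu$ and $1/M$ extend holomorphically to these points. To first order, $1/M=\eta$ and $\mu=M_{-2}$. This gives $\mu=\xi$ at the first point and $\mu=2(1-\xi)$ at the second. The Jacobian in (b) thus equals $1$ and $-2$ respectively. Choosing $\xi_1$ near $0$ and $\xi_2$ near $1$ proves (b).

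Finally, $M\mu>(1/\eta-1)\xi(1-\xi)$, so a small $\eta_1$ completes (a).
\end{proof}

\section{AN ATTRACTING SCALAR CYCLE}\label{app:siso}

A \emph{window} is a block $(x_{j-2},x_{j-1},x_j,x_{j+1})$. We use only windows with at most one zero entry and with $x_{j-2}x_j\ne x_{j-1}^2$. The \emph{shape} of a window is its class under the scalings $x_i\mapsto\Lambda\rho^ix_i$. Shapes form a surface, with charts obtained by normalizing two adjacent nonzero entries to one. Recursion \eqref{eq:scalar} induces a map $F$ on shapes. A periodic orbit of period $N$ corresponds to a solution with $x_{j+N}=\Lambda Q^jx_j$, and we call $Q$ its \emph{acceleration}.

\begin{proposition}\label{prop:sink}
There are arbitrarily small $\gamma>0$ for which $F$ has a periodic orbit with $|Q|>1$ and both multipliers inside the unit circle.
\end{proposition}

\subsection{Two-Exponential Coordinates}

As in Prony's interpolation method, write window $j$ as
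\begin{equation}\label{eq:prony}
x_{j+i}=\Lambda b^i(1+\tau\varrho^i),\qquad-2\le i\le1 .
\end{equation}
For $\tau\ne0$ and $\varrho\ne0,1$, these coordinates are unique up to exchanging the two exponentials. The exchange maps $(b,\varrho,\tau)$ to $(b\varrho,1/\varrho,1/\tau)$. Direct substitution gives
\begin{equation}\label{eq:qprony}
\gamma q_j=\frac{(\varrho-1)^2}{\varrho}\,\frac{\tau}{(1+\tau)^2},
\end{equation}
and the same formula holds for $\gamma q_{j-1}$ with $\tau/\varrho$ in place of $\tau$.

\begin{lemma}\label{lem:outer}
Let $\varrho$ range over a compact subset of $\mathbb C\setminus\{0,1\}$, and let $\zeta=|\gamma|(|\tau|+|\tau|^{-1})$ be small. The next window has coordinates $(b,\varrho,\tau\varrho)$ and the previous window has coordinates $(b,\varrho,\tau/\varrho)$, up to a factor $1+O(\zeta)$ in each entry. The dependence on the data is holomorphic.
\end{lemma}

\begin{proof}
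A forward step extends \eqref{eq:prony} by one term and multiplies that term by $\kappa$. A backward step divides the last term by $\kappa$ and extends the resulting window backward. It is therefore enough to find the effect of multiplying the last term of \eqref{eq:prony} by $1+\gamma'$, where $\gamma'=O(\gamma)$.

By the exchange symmetry, assume $|\tau|\le1$, and normalize $\Lambda=b=1$. Seek the new window in the form $(1+\tau X)(1+\tau Y)^i+\tau Z\tilde\varrho^{\,i}$. Subtract $1$ from each of the four equations and divide by $\tau$. The resulting system is holomorphic in the unknowns and in $(\tau,\gamma'/\tau,\varrho)$, including at $\tau=0$.

At $\gamma'/\tau=0$ it has the solution $(X,Y,Z,\tilde\varrho)=(0,0,1,\varrho)$. Its Jacobian there has rows $(1,i,\varrho^i,i\varrho^{i-1})$ and is a nonsingular confluent Vandermonde matrix. By the implicit function theorem and compactness, the solution moves by $O(|\gamma/\tau|)$.
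\end{proof}

\subsection{Proof of Proposition~\ref{prop:sink}}

Let $\epsilon=\frac1{10}\min_{\mathcal K}\log M$, and define
\[
\Omega=\{(\xi,\eta,\vartheta):(\xi,\eta)\in\mathcal K,\ |\log M-\vartheta|\le\epsilon,\ |\log\mu+\vartheta|\le\epsilon\}.
\]
For a large integer $n$, set $\gamma=e^{-n\vartheta}$. Run the exact recursion in both directions from $q_0=-1/\xi$, $q_1=\eta$. Let $(b_j,\varrho_j,\tau_j)$ be the coordinates of window $j$, taking $|\varrho_j|>1$ for large positive $j$ and $|\varrho_j|<1$ for large negative $j$. Put
\[
\Pi_\pm=\bigl(\log|\varrho_{\pm n}|,\ n^{-1}\log|\tau_{\pm n}|\bigr).
\]

\paragraph{Step 1: asymptotics.}
We claim that, as $n\to\infty$,
\begin{equation}\label{eq:asym}
\Pi_+\to(\log M,\ \log M-\vartheta),\qquad\Pi_-\to(\log\mu,\ -\log\mu-\vartheta),\qquad b_n/b_{-n}\to1,
\end{equation}
uniformly on $\Omega$ together with first derivatives.

Work on a small complex neighbourhood of $\Omega$, and fix a large $j_0$. As $n\to\infty$, the values $q_j$ with $|j|\le j_0+1$ converge to those of Appendix~\ref{app:scatter}. By \eqref{eq:qprony} and the implicit function theorem, for $j=\pm j_0$,
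\[
\varrho_j\to-M_j,\qquad\tau_j/\gamma\to-\frac{q_jM_j}{(1+M_j)^2}.
\]
Also $b_{j_0}/b_{-j_0}\to1$, since all intermediate $s_j$ tend to one.

Apply Lemma~\ref{lem:outer} for $j_0\le j<n$. As long as $\varrho_j$ stays near $-M$ and $\zeta_j$ stays small, $|\tau_j|$ grows geometrically with ratio near $|M|$. Hence
\[
\sum_{i=j_0}^{j}\zeta_i=O\bigl(|\gamma/\tau_{j_0}|+|\gamma\tau_j|\bigr)=O(|a_{j_0}|)+o(1).
\]
Here $|\gamma\tau_j|=O(e^{n(\log|M|+\epsilon-2\operatorname{Re}\vartheta)})\to0$ by the definition of $\Omega$. For large $j_0$ the sum is small, so the two conditions persist up to $j=n$ by induction. The backward direction is identical, with $1/\mu$ as the growth ratio.

Letting $n\to\infty$ and then $j_0\to\infty$ gives \eqref{eq:asym} uniformly on the complex neighbourhood, with the logarithms continued holomorphically from real data. Cauchy's estimates give convergence of derivatives. For real data, $\varrho_{\pm n}<0$ and both $\tau_{\pm n}$ have sign $(-1)^n$. All windows along the way are of the permitted kind, and each step is a local diffeomorphism of shapes.

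\paragraph{Step 2: a connected family of cycles.}
At a zero of $\Pi_++\Pi_-$ we have $\varrho_n\varrho_{-n}=\tau_n\tau_{-n}=1$. By the exchange symmetry, windows $n$ and $-n$ have the same shape. We obtain a periodic orbit with $N=2n$ and
\[
Q=b_n\varrho_n/b_{-n}=-M+o(1).
\]
In particular, $|Q|>1$ for large $n$.

The limit of $\Pi_++\Pi_-$ is $\Pi=(\log(M\mu),\ \log(M/\mu)-2\vartheta)$. Fix $\xi$ and view $\Pi$ as a function of $(\eta,\vartheta)$ on $[\eta_1,\frac12]\times[-H,H]$, with $H$ large. By Lemma~\ref{lem:scatter}(a), each component has opposite signs on the corresponding pair of opposite edges. The Brouwer degree is therefore $\pm1$. All zeros satisfy $\log M=\vartheta=-\log\mu$, so they lie in the interior of the $\xi$-slice of $\Omega$.

For large $n$, the map $\Pi_++\Pi_-$ thus has no zero on the boundary of $\Omega$ relative to $[\xi_1,\xi_2]\times\R^2$, and it has nonzero degree on each slice. Under these two conditions, the continuation theorem of \citet{ls34} gives a connected set $\mathcal Z$ of zeros meeting both $\xi=\xi_1$ and $\xi=\xi_2$.

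\paragraph{Step 3: one of the cycles attracts.}
At a point of $\mathcal Z$, let $A$ be the derivative of $F^N$ in the chart $(\xi,\eta)$, at fixed $\gamma$. The maps $\Pi_+$ and $-\Pi_-$ express the shapes of windows $n$ and $-n$ in one common chart. Differentiating in $(\xi,\eta)$ gives $\mathrm D\Pi_+=-(\mathrm D\Pi_-)A$, and so
\[
\det\mathrm D(\Pi_++\Pi_-)=\det(\mathrm D\Pi_-)\,\det(I-A).
\]
The first factor on the right never vanishes, so its sign is constant on $\mathcal Z$. The left side converges to
\[
\det\mathrm D\Pi=-\frac{2M}{\mu}\,\frac{\partial(\mu,1/M)}{\partial(\xi,\eta)} .
\]
By Lemma~\ref{lem:scatter}(b), it has opposite signs at the two ends of $\mathcal Z$ for large $n$. Hence $0<\det(I-A)<1$ at some point of $\mathcal Z$.

By \eqref{eq:sq}, the step $(s_{j-1},s_j)\mapsto(s_j,s_{j+1})$ has Jacobian
\[
\frac{\kappa(s_j-1)^2}{s_j^2(s_{j-1}-1)^2}.
\]
The product telescopes, and $s_1\cdots s_N=(x_{N+1}/x_N)/(x_1/x_0)=Q$. Thus $\det A=\kappa^N/Q^2\in(0,1)$. If an intermediate $x_j$ vanishes, the same identity follows by continuity from nearby orbits.

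At the chosen point we therefore have $0<\det A<1$ and $0<\tr A<1+\det A$. Both eigenvalues of $A$ lie inside the unit circle. Finally, $\gamma\le e^{-9n\epsilon}$ is arbitrarily small. \qed

\subsection{Proof of Theorem~\ref{thm:siso}}

Let $\mathcal G$ be the set of $\gamma\in(0,1)$ that have an orbit as in Proposition~\ref{prop:sink}. It is open by the implicit function theorem. Fix $\gamma\in\mathcal G$, and fix a normalization of the window at each point of its cycle. A window with nearby shape can be written as
\[
x_{t-j}=\Lambda_t\rho_t^{-j}\sigma_{t,j},\qquad0\le j\le3,
\]
with $\sigma_t$ normalized. One step of \eqref{eq:scalar} has the form
\begin{equation}\label{eq:skew}
\sigma_{t+1}=F(\sigma_t),\qquad\rho_{t+1}/\rho_t=L_1(\sigma_t),\qquad\Lambda_{t+1}/(\Lambda_t\rho_t)=L_2(\sigma_t).
\end{equation}
The functions $L_1,L_2$ are smooth and nonzero near the cycle, and the product of $L_1$ around it is $Q$.

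Choose norms in the charts so that $F$ is a strict contraction at each point of the cycle. Choose balls of a common small radius on which this remains true, and on which any product of $|L_1|$ over one period is at least $|Q|^{1/2}$.

Consider a solution of \eqref{eq:loop} satisfying \eqref{eq:launch} and $|\Lambda_4|\ge1$. Suppose that from time $4$ to a time $t\ge9$ its shapes lie in the successive balls and $|\rho_s|\ge\rho_*$, a large constant. Then $|\Lambda_{s+1}|\ge2|\Lambda_s|$, and $|\Lambda_{t-j}|\asymp|\Lambda_t||\rho_t|^{-j}$ for $j\le5$. The diagonal entries of $V_{t-3}$ are $O(\Lambda_{t-4}^2)$ and $O(\Lambda_{t-5}^2)$, and the disturbances at times $t-1,t,t+1$ are $O(|\Lambda_{t-3}|)$.

Lemma~\ref{lem:two} thus applies with $(\Lambda,\rho)=(\Lambda_t,|\rho_t|)$ and a constant independent of $t$ and $\rho_*$. Each equation in \eqref{eq:skew} holds with error $O(\rho_t^{-2})$. For large $\rho_*$, the next shape lies in the next ball. Moreover, $|\rho_t|$ gains a factor at least $|Q|^{1/3}$ per period and loses at most a fixed factor within a period.

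Take $x^*_j=\Lambda\rho^jx^\circ_j$ for $1\le j\le9$, where $x^\circ$ generates the cycle, $\rho/\rho_*$ is large, and $|\Lambda_4|>1$. For all nearby sequences, the hypotheses persist by induction. Hence $|\rho_t|$ grows exponentially and $\log|\Lambda_t|$ grows quadratically. A window on the cycle has at most one zero, so $\norm{\psi_t}\ge c|\Lambda_t/\rho_t|$. Lemma~\ref{lem:launch} completes the proof. \qed

\section{UNDERESTIMATED SCALAR GAINS}\label{app:under}

We prove Theorem~\ref{thm:under}. Let $N$ be an odd prime, $\chi$ the Legendre symbol modulo $N$, and $v_t=\chi(t)+N^{-1/2}$. This is a classical perfect sequence: its $N$ cyclic shifts are orthogonal and have squared norm $N$. Indeed, $\sum_t\chi(t)=0$ and $\sum_t\chi(t)\chi(t+k)=-1$ for $k\not\equiv0$.

Set $p=N-1$, $\rho=e^{c/(2N)}$ with $c>0$, and $x_t=\rho^tv_t$ for all $t\in\mathbb Z$. For a polynomial $P$ to be chosen, define
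\[
V_t=\sum_{s<t}\psi_s\psi_s\T\succ0,\qquad G_t=\kappa\sum_{s<t}e_{s+1}\psi_s\T V_t^{-1}.
\]
If $e_{t+1}=G_t\psi_t$ for all $t$, then $G_{t+1}V_{t+1}=G_tV_{t+1}-\gamma e_{t+1}\psi_t\T$. In that case we have an exponentially growing noise-free solution of \eqref{eq:loop}.

Let $d_t$ be the error in predicting $x_t$ from $\psi_{t-1}$ by least squares on all earlier data. Since $e_t-x_t$ is a fixed linear function of $\psi_{t-1}$, we have $G_{t-1}\psi_{t-1}=\kappa(e_t-d_t)$. It is therefore enough to arrange
\begin{equation}\label{eq:need}
d_t=We_t,\qquad W=\frac{\gamma}{\gamma-1}>1 .
\end{equation}

The residuals of linear predictors are the sequences $\rho^sr_s$ with $r$ periodic of period $N$ and $\sum_{s=0}^{N-1}r_sv_s=N$. Least squares at time $t$ minimizes a positive multiple of $\sum_{j=0}^{N-1}\rho^{2j}r_{t+j}^2$ under this constraint. Hence
\[
d_t=\rho^t\,\frac{Nv_t}{S_t},\qquad S_t=\sum_{j=0}^{N-1}\rho^{-2j}v_{t+j}^2 .
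\]
Expand $Nv_t/S_t=\sum_{k=0}^{N-1}f_kv_{t-k}$ in the orthogonal basis of shifts. Then \eqref{eq:need} holds if $f_0=W$ and $\pi_k=\rho^kf_k/W$.

Let $\bar S=\sum_{j=0}^{N-1}\rho^{-2j}$, and let $c$ range over a compact subset of $(0,\infty)$. We have
\[
v_t^2-1=2N^{-1/2}\chi(t)+N^{-1}-\mathbf 1\{t\equiv0\}.
\]
Gauss sums have modulus at most $\sqrt N$, so the discrete Fourier transform of this sequence is bounded by $3$. By Parseval's identity, $\sum_t(S_t-\bar S)^2\le9N$, while $\bar S\asymp N$. Orthogonality now gives
\[
(f_0-N/\bar S)^2+\sum_{k\ge1}f_k^2=\frac1N\sum_tv_t^2\Bigl(\frac N{S_t}-\frac N{\bar S}\Bigr)^2=O(N^{-2}).
\]
Thus $f_0\to c/(1-e^{-c})$ as $N\to\infty$, and this function increases from $1$ to $\infty$. For large $N$, the intermediate value theorem gives $f_0=W$ for some $c$ in a fixed compact interval. For that $c$, the Cauchy--Schwarz inequality gives $\sum_{k\ge1}|\pi_k|=O(N^{-1/2})<\eps$. In particular, $P$ has no zero in the closed unit disk. \qed

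\section{STABILITY WITH CAPPED LEVERAGE}\label{app:cap}

We prove Theorem~\ref{thm:cap}. All estimates hold almost surely, with constants that may depend on the sample path. Put
\[
v_t=G_t\psi_t,\qquad a_t=\alpha_t\norm{v_t}^2,\qquad\ell_t=\alpha_t\psi_t\T V_{t+1}^{-1}\psi_t\le\bar\ell,\qquad r_T=2+\sum_{t<T}\norm{\psi_t}^2 .
\]

\paragraph{Weighted regret.}
For $Q_t=\tr(G_tV_tG_t\T)$, expansion gives
\begin{align*}
Q_{t+1}-Q_t&=\alpha_t\bigl\{\norm{v_t}^2-2v_t\T\Gamma(v_t+w_{t+1})+\ell_t\norm{\Gamma(v_t+w_{t+1})}^2\bigr\}\\
&\le-c_0a_t-2\alpha_tv_t\T\Gamma w_{t+1}+2\norm\Gamma^2\ell_t\norm{w_{t+1}}^2,
\end{align*}
where $c_0=\lambda_{\min}(\Gamma+\Gamma\T-I)-2\bar\ell\norm\Gamma^2>0$.

We use two martingale estimates from \citet[Lemma~2]{lw82}, valid under Assumption~\ref{ass}. For predictable $h_t$, we have $\sum h_t\T w_{t+1}=o(\sum\norm{h_t}^2)+O(1)$. For bounded predictable $\ell_t\ge0$, we have $\sum\ell_t\norm{w_{t+1}}^2=O(1+\sum\ell_t)$. Since $\sum_{t<T}\ell_t\le\log(\det V_T/\det V_0)$, summation yields
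\begin{equation}\label{eq:weighted}
\sum_{t<T}a_t=O(\log r_T).
\end{equation}

\paragraph{Stability.}
This step follows \citet{gc91}. The numbers $\delta_t=\tr(V_t^{-1}-V_{t+1}^{-1})$ are nonnegative and summable. When $\alpha_t<1$,
\[
\frac{\bar\ell}{1+\bar\ell}\,\psi_t\T V_t^{-1}\psi_t=\psi_t\T(V_t^{-1}-V_{t+1}^{-1})\psi_t\le\delta_t\norm{\psi_t}^2 .
\]
So at every step $\norm{v_t}^2\le a_t(1+C\delta_t\norm{\psi_t}^2)$.

Since $P(z)x_{t+1}=v_t+w_{t+1}$ and $P$ is stable, there are a quadratic form $L_t\asymp\norm{\psi_t}^2$ and $\lambda\in(0,1)$ with
\[
L_{t+1}\le\lambda(1+Ca_t\delta_t)L_t+C(a_t+\norm{w_{t+1}}^2).
\]
For any $\theta>0$, we have $1+Ca_t\delta_t\le(1+\theta a_t)(1+C\delta_t/\theta)$. By \eqref{eq:weighted}, $\prod_{t<T}(1+Ca_t\delta_t)=O(r_T^{\epsilon})$ for every $\epsilon>0$. Also $\max_{t\le T}\norm{w_t}^2=O(T^{2/\nu})$. Hence, for every $\epsilon>0$,
\[
\max_{t\le T}\norm{\psi_t}^2+\Reg_T=O(r_T^\epsilon T^{2/\nu}).
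\]
Stability of $P$ also gives $r_T=O(T+\Reg_T)$. It follows that $r_T=O(T)$, and that the last display is $O(T^b)$ for some $b<1$. The input bound follows from $Bu_t=v_t-\Theta\psi_t$.

\paragraph{The cap becomes inactive.}
The signal $x$ differs from the stationary solution of $P(z)x=w$ by $o(T)$ in energy. Thus $T^{-1}\sum_{t<T}\psi_t\psi_t\T$ has a positive definite limit. Each step with $\alpha_t<1$ multiplies $\det V_t$ by $1+\bar\ell$, so there are only $O(\log T)$ such steps before $T$. Their regressors have total energy $o(T)$.

Therefore $\lambda_{\min}(V_T)\ge cT$ for large $T$, and $\psi_T\T V_T^{-1}\psi_T\to0$. So $\alpha_t=1$ eventually, and \eqref{eq:weighted} gives $\Reg_T=O(\log T)$. \qed

\end{document}
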